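# Local and Sequence-Optimal Strongly Adaptive Regret with Time-Varying Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in which moving the decision on round $t$ costs $\lambda_t$ per unit distance. Jacobsen, Esposito, Qiu and Zhang (2026) bound the dynamic regret on every interval, but their bound involves the largest coefficient of the whole game. They ask whether it can be made local. We give an algorithm, tuned only with the diameter $D$, whose regret on every interval $I=[a,b]$ against comparators of path length $P_I$ is

$$O\Big(\sqrt{(D^2\ell_I+DP_I)\,\bar V_I}+D\bar\lambda_a+D\ell_IJ_I\Big).$$

Here $\ell_I\le\ln(e+b)$, and $\bar V_I=\sum_{t\in I}(\|g_t\|^2+\bar\lambda_t\|g_t\|)$ uses effective coefficients $\bar\lambda_t\le\lambda_t$. The quantity $J_I$ is the size of the largest recent upward spike in scale. For a known Lipschitz constant, a version of the bound has no spike term when the coefficients rise gradually or are known in advance. In general we prove that the term is necessary, and that the time for which a spike counts as recent is essentially optimal. A sharper form of the bound is minimax optimal over the full horizon, up to a universal constant, for every sequence of coefficients and gradient norms and every path length. We also obtain local guarantees for delayed feedback and for losses with memory.

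## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point of a convex set and then pays a convex loss. When the environment changes, it is natural to ask for small regret on every time interval (Daniely et al., 2015) and against moving comparators (Zinkevich, 2003). Both goals require quick reactions. Movement costs make reactions expensive, and time-varying costs add a further risk: a learner that follows a short trend while moving is cheap may be stranded when the price rises.

The best previous guarantee for this problem is Theorem 4.2 of Jacobsen et al. (2026). Given bounds $G\ge\|g_t\|$ and $\lambda\ge\lambda_t$, their regret on $I=[a,b]$ is, up to doubly logarithmic factors, of order

$$(D+P_I)(G+\lambda)\ln^2(b+1)+\sqrt{D^2+DP_I}\,\min\Big\{\sqrt{(G^2+G\lambda)|I|\ln(b+1)},\ \sqrt{V_I}\,\ln(b+1)\Big\},\tag{1}$$

where $V_I=\sum_{t\in I}(\|g_t\|^2+\lambda_t\|g_t\|)$. Through $\lambda$, one expensive round affects the bound on every interval. They leave the removal of such global quantities open, which leads to the question studied here:

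> *How must the regret on an interval depend on the movement costs inside it, and on those outside it?*

**Contributions.** Theorem 4.1 improves (1) in three ways.

1. *Locality.* The first term of (1) is replaced by the effective coefficient at round $a$ and a term for recent spikes. Neither multiplies $P_I$. Theorem 4.4 shows that the spike term cannot be removed in general, and Corollary 4.2 gives two regimes in which it disappears.
2. *Optimality for every sequence.* The leading term is replaced by a functional $\Psi_I$ that can be polynomially smaller. Theorem 4.3 gives a lower bound in terms of $\Psi_I$ for every sequence of coefficients and gradient norms.
3. *Logarithms and tuning.* The factor $\ln(b+1)$ on $D\sqrt{V_I}$ drops to at most its square root, and no logarithm multiplies the path length. The algorithm needs none of $G,\lambda,T$.

**Related work.** Qiu et al. (2026) studied time-varying movement costs over the full horizon. Our epochs are those of Jacobsen et al. (2026) with a different constant. That device goes back to Qiu et al. (2026) and Z. Zhang et al. (2022b).

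For a fixed coefficient, interval guarantees are due to Daniely and Mansour (2019), Z. Zhang et al. (2022a) and L. Zhang et al. (2022). The first and last of these chain asymmetric two-expert combiners across time scales, following Kapralov and Panigrahy (2011), and we use the same architecture. Our two-expert update combines a shifted entropy (Buchbinder et al., 2012) with a second-order correction (Steinhardt and Liang, 2014; Chen et al., 2021). Chen et al. also disable learning rates that are too large for the current loss range. The new ingredients here are a way to switch a time scale off and on repeatedly while paying for the movement from its own past gains, and a rule for how long it stays off.

Without movement costs, interval dynamic regret was studied by Cutkosky (2020) and L. Zhang et al. (2020). The latter add the logarithm to the path length instead of multiplying by it. Aggarwal (2026) obtains this form with $1+\ln(T/|I|)$ when $G$ is known. The grouping argument in Theorem 4.3 follows the description of $K$-functionals by partitions in Montgomery-Smith (1990).

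**Notations.** Intervals consist of integers, $\|\cdot\|$ is the Euclidean norm, and $\Pi_A$ is the projection onto $A$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants only. Empty sums and maxima are zero. For $\theta>0$, let $\phi_\theta(x)=x\min\{1,x/\theta\}$.

## 2 Problem Setting

Let $\mathcal W\subset\mathbb R^d$ be closed and convex with diameter $D\in(0,\infty)$. On round $t\le T$ the learner plays $w_t\in\mathcal W$. It then sees a subgradient $g_t\in\partial f_t(w_t)$ of the convex loss and the next coefficient $\lambda_{t+1}\ge0$. We set $\lambda_1=0$. For $I=[a,b]$ and $u_a,\dots,u_b\in\mathcal W$, define

$$R_I=\sum_{t=a}^b\big(f_t(w_t)-f_t(u_t)\big)+\sum_{t=a+1}^b\lambda_t\|w_t-w_{t-1}\|,\qquad P_I=\sum_{t=a+1}^b\|u_t-u_{t-1}\|.$$

Each round has a *mass* $\gamma_t\ge\|g_t\|$, available at its end. The default is $\gamma_t=\|g_t\|$, but other choices such as $\gamma_t=G$ will be useful. Write $\Gamma_{s,t}=\sum_{r=s}^t\gamma_r$.

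**Effective coefficients.** A large coefficient matters little if moving was cheap shortly before. Define

$$\bar\lambda_t=\min_{s\le t}\{\lambda_s+\Gamma_{s,t-1}\}\le\lambda_t,\qquad \mu_t=\bar\lambda_t+\gamma_t,\qquad \bar V_I=\sum_{t\in I}\gamma_t\mu_t,$$

$$Q_I(\theta)=\sum_{t\in I}\gamma_t\min\{1,\mu_t/\theta\},\qquad \Psi_I(x)=\inf_{\theta>0}\{x\theta+Q_I(\theta)\}\le2\sqrt{x\bar V_I}.$$

**Epochs.** Let $s_1=1$. Epoch $\tau$ is $[s_\tau,e_\tau]$, where $e_\tau$ is the first $t\ge s_\tau$ with $\lambda_{t+1}<4\Gamma_{s_\tau,t}$, or $T$ if there is none. Then $s_{\tau+1}=e_\tau+1$. The epoch has mass $H_\tau=\Gamma_{s_\tau,e_\tau}$ and gradient $\tilde g_\tau=\sum_{t=s_\tau}^{e_\tau}g_t$. Every epoch except possibly the last has $H_\tau>0$. Let $\mathcal E_I=\{\tau:a\le s_\tau,\ e_\tau<b\}$.

**Spikes.** An epoch $\tau\ge2$ is a *spike* if $H_\tau>12H_{\tau-1}$. If $\tau$ is the $m$-th spike, it is *recent* at epoch $j\ge\tau$ when

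$$\sum_{i=\tau+1}^jH_i^2\le\omega_mH_\tau^2,\qquad \omega_m=m\ln^2(em).$$

Note that $\sum_m1/\omega_m\le2$. Let $J_j$ be the largest mass of a spike that is recent at $j$, and let $J_I=\max_{j\in\mathcal E_I}J_j$. All these quantities depend only on the sequence $(\lambda_t,\gamma_t)$.

**Lemma 2.1.** *The following hold.*

1. *If $t$ lies in epoch $\tau$, then $\Gamma_{s_\tau,t-1}\le\bar\lambda_t$.*
2. *If $[s,t]$ lies within one epoch, then $\Gamma_{s,t}^2\le2\bar V_{[s,t]}$ and $\phi_\theta(\Gamma_{s,t})\le2Q_{[s,t]}(\theta)$.*
3. *If $\tau$ is a spike and $t=e_\tau$, then $\lambda_t+\gamma_t>3\bar\lambda_t$ and $H_\tau\le\mu_t$.*
4. *For every $I=[a,b]$, we have $\sqrt{\bar V_I}\le\bar\lambda_a+\Psi_I(1)$.*

The proof is in Appendix A.

## 3 Combining Time Scales under Movement Costs

The learner plays one point $z_\tau$ throughout epoch $\tau$. For any sequence $x=(x_\tau)$ in $\mathcal W$, define its cost in epoch $\tau$ as

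$$c_\tau(x)=\langle\tilde g_\tau,x_\tau\rangle+4H_\tau\|x_{\tau+1}-x_\tau\|.$$

For any two sequences, including constant ones,

$$|c_\tau(x)-c_\tau(y)|\le5DH_\tau.\tag{2}$$

The first lemma reduces the problem to these costs. All proofs for this section are in Appendix B.

**Lemma 3.1.** *For every $I$ and $\theta>0$,*

$$R_I\le\sum_{\tau\in\mathcal E_I}\big(c_\tau(z)-\langle\tilde g_\tau,u_{s_\tau}\rangle\big)+4D\bar\lambda_a+(10D+P_I)\theta+10DQ_I(\theta).$$

### 3.1 Mixing Two Sequences

Let $r_\tau(x,y)=(c_\tau(y)-c_\tau(x))/(5DH_\tau)\in[-1,1]$. For $Z\in(0,1]$, define

$$\mathrm{Step}_Z(p,\epsilon,r)=\Pi_{[0,1]}\big[(p+Z)e^{-\epsilon(r+\epsilon)/8}-Z\big],\qquad B_Z(u,p)=(u+Z)\ln\frac{u+Z}{p+Z}-u+p\ge0.$$

**Lemma 3.2.** *Let $v_\tau=(1-p_\tau)x_\tau+p_\tau y_\tau$ with $p_\tau\in[0,1]$. Let $\epsilon=H_\tau/\theta$, $r=r_\tau(x,y)$ and $u\in\{0,1\}$. Then*

$$\frac{c_\tau(v)-(1-u)c_\tau(x)-uc_\tau(y)}{5D\theta}\le\epsilon r(p_\tau-u)+\epsilon|p_{\tau+1}-p_\tau|.\tag{3}$$

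*If $\epsilon\le1$ and $p_{\tau+1}=\mathrm{Step}_Z(p_\tau,\epsilon,r)$, the right side is at most*

$$8\big[B_Z(u,p_\tau)-B_Z(u,p_{\tau+1})\big]+(u+Z)\epsilon^2.\tag{4}$$

With $Z=1$ the two sequences are treated alike. With small $Z$ the mixture loses very little against $x$.

### 3.2 Two Chains of Mixtures

There is a level for each $k\in\mathbb Z$. It holds a gradient descent iterate $x^k$, two weights $q^k,p^k$ and a clock $N^k$. A *floor* $h_\tau$ decides which levels are switched on, through $\alpha^k_\tau=\mathbf 1\{2^k\ge h_\tau\}$. Define

$$y^k_\tau=(1-q^k_\tau)\,y^{k-1}_\tau+q^k_\tau x^k_\tau,\qquad z^k_\tau=(1-\alpha^k_\tau p^k_\tau)\,z^{k+1}_\tau+\alpha^k_\tau p^k_\tau\,y^k_\tau.\tag{5}$$

All but finitely many levels have $q^k_\tau=1$ and $p^k_\tau=0$. We set $z^k_\tau=w_1$ for all large $k$, and let $z_\tau$ be the common value of $z^k_\tau$ for all small $k$.

The sequence $y^k$ competes with every step size $D/2^{k'}$ with $k'\le k$. The sequence $z^k$ follows $y^k$ only as far as it can without harming the slower sequence $z^{k+1}$.

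> **Algorithm 1.** Choose $w_1\in\mathcal W$. Set $h_1=\infty$ and $(x^k,q^k,p^k,N^k)=(w_1,1,0,1)$ for all $k$. Play $z_\tau$ during epoch $\tau$. When it ends, let $S_\tau=\sum_{i\le\tau}H_i$ and $\epsilon_k=H_\tau/2^k$, choose a floor $h_{\tau+1}\ge H_\tau$, and make two passes.
>
> **Upward pass** (increasing $k$).
> - If $H_\tau\le2^k\le S_\tau$, set $x^k_{\tau+1}=\Pi_{\mathcal W}[x^k_\tau-D\tilde g_\tau/2^k]$ and $q^k_{\tau+1}=\mathrm{Step}_1\big(q^k_\tau,\epsilon_k,r_\tau(y^{k-1},x^k)\big)$.
> - Otherwise set $(x^k_{\tau+1},q^k_{\tau+1})=(w_1,1)$.
>
> **Downward pass** (decreasing $k$).
> - *Regular step.* If $\alpha^k_\tau=\alpha^k_{\tau+1}=1$ and $2^k\le S_\tau$, add $\epsilon_k^2$ to $N^k$. Then set $p^k_{\tau+1}=\mathrm{Step}_Z\big(p^k_\tau,\epsilon_k,r_\tau(z^{k+1},y^k)\big)$ with $Z=(N^k)^{-2}$.
> - *Switch-off.* If $\alpha^k_\tau=1$ and $\alpha^k_{\tau+1}=0$, add $1$ to $N^k$ and set $p^k_{\tau+1}=p^k_\tau/2$.
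> - Otherwise leave $p^k$ and $N^k$ unchanged.

In this order, every cost is known when it is needed. An update changes finitely many levels and uses at most $1+\log_2(S_\tau/H_\tau)$ projections onto $\mathcal W$. Write $N^k_\tau$ for the clock after the update of epoch $\tau$.

In the next three statements, $\mathcal E=[i,j]$ is an interval of epochs with $e_j<T$. The points $\tilde u_\tau\in\mathcal W$ are comparators with path length $\tilde P$ on $\mathcal E$.

**Lemma 3.3.** *If $\theta'=2^{K'}\le\theta=2^K\le S_i$, then*

$$\sum_{\tau\in\mathcal E}\big(c_\tau(y^K)-\langle\tilde g_\tau,\tilde u_\tau\rangle\big)\le\tilde P\theta'+O(D)\Big(\theta+\sum_{\tau\in\mathcal E}\phi_{\theta'}(H_\tau)\Big).$$

The next lemma is the main step. Its first bound depends neither on the length of $\mathcal E$ nor on how often the level is switched. Let $F_{\mathcal E}(\theta)=|\{\tau\in\mathcal E:h_{\tau+1}>\theta\}|$.

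**Lemma 3.4.** *Let $\theta=2^k$. Then*

$$\sum_{\tau\in\mathcal E:\,H_\tau\le\theta}\big(c_\tau(z^k)-c_\tau(z^{k+1})\big)\le135D\theta.\tag{6}$$

*If also $\theta\le S_i$, then*

$$\sum_{\tau\in\mathcal E}\big(c_\tau(z^k)-c_\tau(y^k)\big)\le O(D)\Big(\theta\ln(eN^k_j)+\theta F_{\mathcal E}(\theta)+\sum_{\tau\in\mathcal E}\phi_\theta(H_\tau)\Big).\tag{7}$$

Call epoch $\tau$ an *overshoot* if $H_\tau>h_\tau$. Let $X_{\mathcal E}$ be the total mass of the overshoots in $\mathcal E$.

**Proposition 3.5.** *For all $\theta'=2^{K'}\le\theta=2^K$,*

$$\sum_{\tau\in\mathcal E}\big(c_\tau(z)-\langle\tilde g_\tau,\tilde u_\tau\rangle\big)\le\tilde P\theta'+O(D)\Big(\theta\ln(eN^K_j)+\theta F_{\mathcal E}(\theta)+X_{\mathcal E}+\sum_{\tau\in\mathcal E}\phi_{\theta'}(H_\tau)\Big).$$

## 4 Main Result

It remains to choose the floor. A high floor makes $F_{\mathcal E}$ large, and a low floor makes $X_{\mathcal E}$ large. Define

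$$\ell_I=\ln\big(e+\min\{b,\ \bar V_{[1,b]}/\bar V_I\}\big),$$

where the ratio is $\infty$ if $\bar V_I=0$. The proofs for this section are in Appendix C.

**Theorem 4.1.** *Run Algorithm 1 with $h_{\tau+1}=\max\{12H_\tau,2J_\tau\}$. For every interval $I=[a,b]\subseteq[1,T]$ and every comparator sequence,*

$$R_I\le O(D)\big(\Psi_I(\ell_I+P_I/D)+\bar\lambda_a+\ell_IJ_I\big)\le O\Big(\sqrt{(D^2\ell_I+DP_I)\bar V_I}+D\bar\lambda_a+D\ell_IJ_I\Big).$$

*If $(\lambda_t,\gamma_t)_{t\le T}$ is known in advance, the floor $h_{\tau+1}=\max\{H_\tau,H_{\tau+1}\}$ gives the same bounds with $J_I$ replaced by $0$.*

**Corollary 4.2.** *Let $L_b=\ln(e+b)$.*

1. *If $\gamma_t=\|g_t\|\le G$ and $\lambda_t\le\lambda$ for all $t$, then without knowledge of $G$ or $\lambda$,*
$$R_I\le O\Big(\sqrt{(D^2L_b+DP_I)V_I}+D(G+\lambda)L_b\Big).$$
2. *On every prefix $I=[1,b]$, we have $R_I\le O\big(D\Psi_I(1+P_I/D)\big)$.*
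3. *Let $\gamma_t=G>0$ for all $t$. If $\lambda_{t+1}\le\lambda_t+G$ for all $t$, or if the coefficients are known in advance, then*
$$R_I\le O\Big(\sqrt{(D^2L_b+DP_I)\textstyle\sum_{t\in I}(G^2+G\lambda_t)}+D\lambda_a\Big).$$

Part 1 already improves both branches of (1) and its additive term. The gain from the full theorem can be polynomial. Take $D=1$, unit gradient norms and $I=[1,T]$.

- If $\lambda_t$ alternates between $0$ and $\sqrt T$, then $\mu_t\le2$. For $P_I=0$ our bound is $O(\sqrt T)$, whereas (1) is $\Omega(T^{3/4})$.
- If $\lambda_t=T^{3/4}$ for $2\le t\le T^{3/4}$ and $\lambda_t=0$ afterwards, then $Q_I(\theta)\le T^{3/4}+T/\theta$. For $P_I=\sqrt T$ our bound is $O(T^{3/4})$, whereas even the square-root term of (1) is $\Omega(T)$.

### 4.1 Lower Bounds

**Theorem 4.3.** *Fix $\mathcal W$, a sequence $(\lambda_t,\gamma_t)$, an interval $I=[a,b]$ and $P\ge0$. For every randomized algorithm, even one given all of these, there are linear losses with $\|g_t\|=\gamma_t$ and comparators with $P_I\le P$ such that*

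$$\mathbb E R_I\ge\frac D{144}\big(\Psi_I(1+P/D)-2\bar\lambda_a\big).$$

Since $\bar\lambda_1=0$, this matches Corollary 4.2(2). The minimax dynamic regret is therefore $\Theta(D\Psi_{[1,T]}(1+P/D))$ for every sequence and every $P$. For simultaneous guarantees on all intervals, a factor $\sqrt{\ln T}$ is needed even without movement costs (Daniely and Mansour, 2019, Theorem 2.2).

The next result concerns locality.

**Theorem 4.4.** *Let $\mathcal W=[0,1]$ and let $\Lambda,k,m,n$ be positive integers. For every randomized online algorithm there is a fixed sequence of $T\le m(n+k\Lambda+\Lambda)$ linear losses with $\gamma_t=|g_t|=1$ and coefficients in $\{0,4\Lambda\}$, with the following properties. All epochs have mass $1$, apart from at most $m$ epochs of mass $\Lambda$. Moreover $V_{[1,T]}\le m(n+k\Lambda+4\Lambda^2)$, and one of these alternatives holds:*

- *(a) The last $n+k\Lambda$ rounds have $\lambda_t=0$, and the expected static regret on the last $k\Lambda$ rounds is at least $(k-1)\Lambda$.*
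- *(b) The expected static regret on $[1,T]$ is at least $me^{-k}\Lambda$.*

Fix $\delta\in(0,1)$, let $m$ be large, and take $\Lambda=m$, $n=\lceil m^{3-\delta}\rceil$ and $k=\lfloor(\delta/4)\ln m\rfloor$. In case (b) the regret is at least $m^{2-\delta/4}$, while $\sqrt{V_{[1,T]}}+\max_t\lambda_t=O(m^{2-\delta/2})$. Every algorithm whose full-horizon regret is within polylogarithmic factors of the latter quantity must therefore fall in case (a).

Such an algorithm has regret $\Omega(\delta\Lambda\ln T)$ on an interval where moving is free. On that interval $J_I\le\Lambda$, and the other terms of Theorem 4.1 total $O(\sqrt\Lambda\ln T)$. This has three consequences:

- A strictly local bound is impossible in general, which answers the question of Jacobsen et al. (2026) for movement coefficients.
- The term $D\ell_IJ_I$ has the right order, including its logarithm.
- The weights $\omega_m$ cannot be replaced by $m^{1-\delta}$, since no spike would then be recent on the interval in case (a).

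**Remark 4.5.** The term $D\bar\lambda_a$ is also needed. Let $\mathcal W=[-1,1]$, $\gamma_t=1$, and let $\Lambda\ge4$ be an integer. For $t>1$, set $\lambda_t=\Lambda$ if $t\equiv1\pmod\Lambda$ and $\lambda_t=\Lambda^2$ otherwise. There are no spikes, $\mu_t\le2\Lambda$, and $\Psi_I\le2$ on two-round intervals.

By symmetry assume $\mathbb Ew_1\le0$, and take $f_t(w)=-w$. If every two-round interval has expected regret at most $A$, then $\mathbb E|w_t-w_{t-1}|\le A/\lambda_t$. Hence $\mathbb Ew_t\le1/2$ during the first $n=\lfloor\Lambda/(4A)\rfloor$ epochs, and the regret there is at least $n\Lambda/2$. The optimal prefix bound is $O(\Lambda\sqrt n)$, so attaining it forces $A=\Omega(\Lambda)$.

## 5 Applications

### 5.1 Strongly Adaptive Regret with Delayed Feedback

Suppose that $\|g_s\|\le G$ and that $g_s$ arrives at the end of round $s+d_s$. Moving is free, and $R_I^{\rm del}=\sum_{t\in I}(f_t(w_t)-f_t(u_t))$. Let $\sigma_t=|\{s<t:s+d_s\ge t\}|$ be the backlog, and let $n_t$ be the number of arrivals at the end of round $t$.

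Following Qiu et al. (2026), we give the algorithm the sum $\hat g_t$ of the arriving gradients and the coefficients $\lambda_t=G\sigma_t$. We use the masses $\gamma_t=G\max\{1,n_t\}$.

**Theorem 5.1.** *With no prior information about the delays, the algorithm of Theorem 4.1 satisfies, on every $I=[a,b]$,*

$$R_I^{\rm del}\le O\Big(G\sqrt{(D^2L_b+DP_I)\textstyle\sum_{t\in I}(1+\sigma_t)}+GD\sigma_a\Big).$$

The proof is in Appendix D. Only the backlog during $I$ appears. With $d^*=\max_{s\le a}d_s$, we have $\sigma_a\le d^*$ and $\sum_{t\in I}\sigma_t\le\sum_{s\in I}\min\{d_s,b-s\}+(d^*)^2$. The bound thus implies Theorem 5.2 of Jacobsen et al. (2026) and removes its dependence on $\max_{t\le T}\sigma_t$.

### 5.2 Strongly Adaptive Regret with Time-Varying Memory

Let $f_t$ depend on $w_{t-b_t},\dots,w_t$, with lengths $b_t<t$ known in advance. Assume that $f_t$ is $G$-Lipschitz in each argument, and that $\hat f_t(w)=f_t(w,\dots,w)$ is convex with gradients bounded by $G'$. Put $\xi_t=\sum_{s\ge t}(t-s+b_s)_+$ and $b_I=\max_{t\in I}b_t$.

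Lemma 5.6 of Jacobsen et al. (2026) bounds the regret with memory on $I$ by $G(2D+P_I)b_I^2+R_I$. Here $R_I$ is taken for the linear losses $\langle\nabla\hat f_t(w_t),\cdot\rangle$ and the coefficients $\lambda_t=G\xi_t$. These coefficients are known in advance, so Corollary 4.2(3) gives regret

$$O\Big(\sqrt{(D^2L_b+DP_I)\textstyle\sum_{t\in I}G'(G'+G\xi_t)}+G(D+P_I)b_I^2+GD\xi_a\Big).$$

This involves only the memory windows that meet $I$.

## 6 Discussion

Apart from a logarithm, the movement costs outside an interval affect its regret only through recent upward spikes. Their effect cannot be avoided online, and it disappears when the coefficients and masses are known in advance.

Two refinements remain open. For a known constant coefficient, L. Zhang et al. (2022) have no additive $D\lambda$ term, so their bound can be smaller than ours on intervals shorter than $\lambda/G$. Remark 4.5 rules out dropping this term from Theorem 4.1 in general, but not for slowly varying coefficients. Also, the backlog in Theorem 5.1 counts gradients issued before the interval, and we have not shown that they must contribute.

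## A Proofs for Section 2 (Problem Setting)

**Proof of Lemma 2.1.** By the stopping rule, every round $r$ of epoch $\tau$ satisfies

$$\lambda_r\ge4\Gamma_{s_\tau,r-1}.\tag{8}$$

*Part 1.* We need $\lambda_r+\Gamma_{r,t-1}\ge\Gamma_{s_\tau,t-1}$ for all $r\le t$. This is immediate for $r\le s_\tau$, and follows from (8) otherwise.

*Part 2.* Part 1 gives $\mu_r\ge\Gamma_{s,r}$ for $r\in[s,t]$. For nondecreasing $\psi$, it follows that $\sum_{r=s}^t\gamma_r\psi(\mu_r)\ge\int_0^{\Gamma_{s,t}}\psi(x)\,dx$. Take $\psi(x)=x$ for the first claim. Take $\psi(x)=\min\{1,x/\theta\}$ for the second, noting that its integral over $[0,A]$ is at least $\phi_\theta(A)/2$.

*Part 3.* Part 1 gives $H_\tau\le\mu_t$. Write $s=s_\tau$ and suppose that $\lambda_t+\gamma_t\le3\bar\lambda_t$. By (8),

$$4\Gamma_{s,t-1}+\gamma_t\le3\bar\lambda_t\le3\lambda_s+3\Gamma_{s,t-1}.$$

Then $H_\tau\le3\lambda_s<12H_{\tau-1}$, so $\tau$ is not a spike.

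*Part 4.* Fix $\theta$ and let $M=\bar\lambda_a+\theta+Q_I(\theta)$. Suppose $t\in I$ has $\mu_t>\theta$, and take the smallest $s\ge a$ with $\mu_r>\theta$ throughout $[s,t]$. Either $s=a$ or $\bar\lambda_s\le\mu_{s-1}\le\theta$. Also $\Gamma_{s,t}\le Q_I(\theta)$. Hence $\mu_t\le\bar\lambda_s+\Gamma_{s,t}\le M$. Therefore

$$\bar V_I=\sum_{t\in I}\max\{\theta,\mu_t\}\,\gamma_t\min\{1,\mu_t/\theta\}\le MQ_I(\theta)\le M^2.$$

Take the infimum over $\theta$. ∎

## B Proofs for Section 3 (Combining Time Scales)

### B.1 Proof of Lemma 3.1

By convexity we may replace $f_t(w_t)-f_t(u_t)$ by $\langle g_t,w_t-u_t\rangle$. For $\tau\in\mathcal E_I$, replacing each comparator of the epoch by $u_{s_\tau}$ costs at most

$$H_\tau\min\{D,P_{[s_\tau,e_\tau]}\}\le\theta P_{[s_\tau,e_\tau]}+D\phi_\theta(H_\tau).$$

The move at the end of this epoch has coefficient below $4H_\tau$, so $c_\tau(z)$ covers it.

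The remaining rounds of $I$ form at most two pieces, each inside one epoch. A piece of mass $A$ contributes at most $DA$ in losses. The only uncovered move is at the end of an epoch that starts before $a$. If its piece has mass $A$, the whole epoch has mass at most $\bar\lambda_a+A$ by Lemma 2.1(1). That move therefore costs at most $4D(\bar\lambda_a+A)$.

Finally, use $A\le\theta+\phi_\theta(A)$ and apply Lemma 2.1(2) to every epoch and piece. ∎

### B.2 Proof of Lemma 3.2

As in Lemma 3.1 of Jacobsen et al. (2026), write

$$v_{\tau+1}-v_\tau=(1-p_\tau)(x_{\tau+1}-x_\tau)+p_\tau(y_{\tau+1}-y_\tau)+(p_{\tau+1}-p_\tau)(y_{\tau+1}-x_{\tau+1}).$$

This gives $c_\tau(v)\le(1-p_\tau)c_\tau(x)+p_\tau c_\tau(y)+4DH_\tau|p_{\tau+1}-p_\tau|$, and (3) follows.

For (4), write $p=p_\tau$, $p'=p_{\tau+1}$ and $\beta=\epsilon(r+\epsilon)/8$, so that $|\beta|\le\epsilon/4$. Let $\hat p=(p+Z)e^{-\beta}-Z$. The function $B_Z(u,\cdot)$ decreases up to $u$ and increases afterwards, so $B_Z(u,p')\le B_Z(u,\hat p)$. Moreover,

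$$B_Z(u,\hat p)-B_Z(u,p)=\beta(u-p)+(p+Z)(e^{-\beta}-1+\beta)\le\beta(u-p)+(p+Z)\beta^2.$$

Multiplying by $8$ and rearranging gives

$$\epsilon r(p-u)\le8[B_Z(u,p)-B_Z(u,p')]+\tfrac12(p+Z)\epsilon^2-(p-u)\epsilon^2.$$

Adding $\epsilon|p'-p|\le2\epsilon(p+Z)|\beta|\le\frac12(p+Z)\epsilon^2$ proves (4). ∎

### B.3 Proof of Lemma 3.3

For $k\le K$, let $\mathcal E_k=\{\tau\in\mathcal E:H_\tau\le2^k\}$ and $n_k=\sum_{\tau\in\mathcal E}\min\{1,H_\tau^2/4^k\}$. The upward pass updates level $k$ on $\mathcal E_k$ and resets it on $\mathcal E\setminus\mathcal E_k$.

Apply Lemma 3.2 with $Z=1$. Since $0\le B_1(u,p)\le1$, the differences in (4) sum over $\mathcal E_k$ to at most $1+|\mathcal E\setminus\mathcal E_k|$. Hence, for both $v=y^{k-1}$ and $v=x^k$,

$$\sum_{\tau\in\mathcal E_k}\big(c_\tau(y^k)-c_\tau(v)\big)\le40D2^k(1+n_k).\tag{9}$$

Next let $x=x^{K'}$ and $\Delta_\tau=\frac{\theta'}{2D}\big(\|x_\tau-\tilde u_\tau\|^2-\|x_{\tau+1}-\tilde u_\tau\|^2\big)$. On $\mathcal E_{K'}$, nonexpansiveness of the projection gives

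$$\langle\tilde g_\tau,x_\tau-\tilde u_\tau\rangle\le\Delta_\tau+\frac{DH_\tau^2}{2\theta'},\qquad\|x_{\tau+1}-x_\tau\|\le\frac{DH_\tau}{\theta'}.$$

On the other epochs, $\Delta_\tau\ge-D\theta'/2$. Changing the comparator changes a squared distance by at most $2D\|\tilde u_{\tau+1}-\tilde u_\tau\|$, so $\sum_{\mathcal E}\Delta_\tau\le\theta'(D/2+\tilde P)$. Thus

$$\sum_{\tau\in\mathcal E_{K'}}\big(c_\tau(x^{K'})-\langle\tilde g_\tau,\tilde u_\tau\rangle\big)\le\tilde P\theta'+5D\theta'(1+n_{K'}).\tag{10}$$

Now decompose $c_\tau(y^K)-\langle\tilde g_\tau,\tilde u_\tau\rangle$ separately for each $\tau$.

- If $H_\tau\le\theta'$, telescope through $y^K,\dots,y^{K'},x^{K'},\tilde u_\tau$.
- Otherwise, extract the differences $c_\tau(y^k)-c_\tau(y^{k-1})$ for those $k\le K$ with $2^k\ge H_\tau$. By (2), the remainder is at most $5DH_\tau=5D\phi_{\theta'}(H_\tau)$.

After summing over $\tau$, the differences at level $k$ range exactly over $\mathcal E_k$, so (9) and (10) apply. To finish, use $\sum_{k\le K}2^k=2\theta$ and

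$$\sum_{k\ge K'}2^k\min\{1,H^2/4^k\}\le4\phi_{\theta'}(H),$$

which follows by splitting the sum at $2^k=H$ into two geometric series. ∎

### B.4 Proof of Lemma 3.4

Drop the index $k$ from $p,\alpha,N$. Let $N_0=1$, $\nu_\tau=N_\tau-N_{\tau-1}$ and $Z_\tau=N_\tau^{-2}$. Then $Z_\tau$ is nonincreasing, and

$$\sum_\tau\nu_\tau Z_\tau\le\sum_\tau\Big(\frac1{N_{\tau-1}}-\frac1{N_\tau}\Big)\le1.$$

With $v=(u+Z)/(p+Z)$, we have $-\partial_ZB_Z(u,p)=v-1-\ln v$. Consequently,

$$-\partial_ZB_Z(0,p)\le\ln(1+1/Z),\qquad-\partial_ZB_Z(1,p)\le1/Z.\tag{11}$$

*Proof of (6).* Use the potential

$$\Phi=8B_Z(0,p)+(1-\alpha)p\in[0,9].$$

Its second term is a reserve that pays for switching the level back on. Let $\Phi_\tau^-$ and $\Phi_\tau^+$ be its values at $(p_\tau,\alpha_\tau)$ and $(p_{\tau+1},\alpha_{\tau+1})$, both with $Z=Z_\tau$. We claim that

$$\mathbf 1\{H_\tau\le\theta\}\,\frac{c_\tau(z^k)-c_\tau(z^{k+1})}{5D\theta}\le\Phi_\tau^--\Phi_\tau^++6\nu_\tau Z_\tau.\tag{12}$$

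Apply (3) to the weights $\alpha_\tau p_\tau$ with $u=0$, and write $p=p_\tau$, $Z=Z_\tau$. There are four cases.

- *Regular step.* Here $H_\tau\le h_{\tau+1}\le\theta$ and $\nu_\tau=\epsilon_k^2$, so (4) gives the claim.
- *Switch-off.* The left side is at most $2p$, and $\nu_\tau=1$. Also
$$\Phi_\tau^--\Phi_\tau^+=4p-8Z\ln\frac{p+Z}{p/2+Z}-\frac p2\ge\frac72p-6Z.$$
- *Switch-on*, meaning $\alpha_\tau=0$ and $\alpha_{\tau+1}=1$. The left side is at most $p=\Phi_\tau^--\Phi_\tau^+$.
- *All other epochs.* Either $\alpha_\tau=\alpha_{\tau+1}=0$, or $\theta>S_\tau$ and $p$ is still $0$. Both sides vanish.

By (11), the changes in $Z$ add a total of

$$\sum_{\tau=i}^{j-1}(\Phi^-_{\tau+1}-\Phi_\tau^+)\le8\int_0^1\ln(1+1/Z)\,dZ=16\ln2<12.$$

Summing (12) therefore gives at most $9+12+6=27$, which proves (6).

*Proof of (7).* Now use $\Phi=8B_Z(1,p)$, with $\Phi^\pm_\tau$ defined in the same way. Let $A_\tau=(c_\tau(z^k)-c_\tau(y^k))/(5D\theta)$. On a regular step, (4) gives

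$$A_\tau\le\Phi_\tau^--\Phi_\tau^++2\phi_\theta(H_\tau)/\theta.$$

Since $\theta\le S_i$, every other epoch of $\mathcal E$ has $\alpha_\tau=0$ or $\alpha_{\tau+1}=0$. There are at most $2F_{\mathcal E}(\theta)+1$ of these. On each of them, (2) gives $A_\tau\le H_\tau/\theta\le1+\phi_\theta(H_\tau)/\theta$. Halving $p$ raises $\Phi$ by at most $16\ln2$, so

$$A_\tau\le\Phi_\tau^--\Phi_\tau^++13+\phi_\theta(H_\tau)/\theta.$$

Finally, $\Phi_i^-\le16\ln(2/Z_i)$, and by (11) the changes in $Z$ add at most $8\ln(1/Z_j)$. Both are $O(\ln(eN_j))$. Summing proves (7). ∎

### B.5 Proof of Proposition 3.5

The epochs with $S_\tau<\theta$ form a prefix of mass less than $\theta$. By (2) they contribute at most $5D\theta$, so we may assume $S_i\ge\theta$.

Fix $\tau$, and let $k_0$ be the smaller of $K$ and the least $k$ with $2^k\ge H_\tau$. All levels below $k_0$ are off at epoch $\tau+1$, because $h_{\tau+1}\ge H_\tau$. Unless $\tau$ is an overshoot, they are also off at epoch $\tau$, and then $c_\tau(z)=c_\tau(z^{k_0})$. Using (2) for overshoots, we get

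$$c_\tau(z)-c_\tau(z^K)\le5DH_\tau\mathbf 1\{H_\tau>h_\tau\}+\sum_{k<K:\ 2^k\ge H_\tau}\big(c_\tau(z^k)-c_\tau(z^{k+1})\big).$$

Sum over $\tau$ and apply (6) at each level $k<K$. The result is at most $5DX_{\mathcal E}+135D\theta$. Adding (7) at level $K$ and Lemma 3.3 completes the proof, since $\phi_\theta\le\phi_{\theta'}$. ∎

## C Proofs for Section 4 (Main Result)

### C.1 Proof of Theorem 4.1

If $\mathcal E_I$ is empty, Lemma 3.1 suffices. Otherwise write $\mathcal E=\mathcal E_I=[i,j]$. For the second floor, read $J_I$ as $0$ throughout.

Fix $\rho>0$. Let $\theta'\in[\rho,2\rho)$ be a power of two, and let $\theta=2^K$ be the least power of two with

$$\theta\ge\max\big\{\theta',\ 2J_I,\ \sqrt{\bar V_I}/\ell_I\big\}.$$

We bound the three floor-dependent terms of Proposition 3.5.

*High floors.* For the first floor, $h_{\tau+1}>\theta$ with $\tau\in\mathcal E$ implies $H_\tau>\theta/12$, and so $\phi_\theta(H_\tau)\ge\theta/144$. For the second floor, it implies $H_\tau>\theta$ or $H_{\tau+1}>\theta$. In both cases,

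$$\theta F_{\mathcal E}(\theta)\le\theta+144\sum_{\tau\in\mathcal E}\phi_\theta(H_\tau).$$

*The clock.* A switch-off of level $K$ at any epoch $\tau\le j$ means $h_\tau\le\theta<h_{\tau+1}$, so $\tau\ge2$. For the first floor, $J_\tau\le\max\{J_{\tau-1},H_\tau\}$ then forces $H_\tau>\theta/12$. For the second floor, it forces $H_{\tau+1}>\theta$. In both cases Lemma 2.1(2) yields

$$N^K_j\le2+144\sum_{\tau\le j}H_\tau^2/\theta^2\le2+288\,\bar V_{[1,b]}/\theta^2.$$

Also $N^K_j\le1+j\le b$. Since $\theta^2\ge\bar V_I/\ell_I^2$, we get $N^K_j\le2+288\,\ell_I^2e^{\ell_I}$. Hence $\ln(eN^K_j)=O(\ell_I)$.

*Overshoots.* The second floor has none. For the first, let $\tau_1<\dots<\tau_n$ be the overshoots in $\mathcal E$. Each is a spike, and $\tau_m$ is the $m$-th spike of the game or a later one. For $m<n$, let $U_m=\sum_{\tau_m<\tau<\tau_{m+1}}H_\tau^2$.

If $\tau_m$ is recent at $\tau_{m+1}-1$, then $H_{\tau_{m+1}}>h_{\tau_{m+1}}\ge2H_{\tau_m}$. If it is not, then $U_m>\omega_mH_{\tau_m}^2$, because $\omega$ is increasing. Either way,

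$$H_{\tau_m}\le\tfrac12H_{\tau_{m+1}}+\sqrt{U_m/\omega_m}.$$

Lemma 2.1(2) gives $\sum_mU_m\le2\bar V_I$ and $H_{\tau_n}^2\le2\bar V_I$. Summing over $m$ and using Cauchy–Schwarz with $\sum_m1/\omega_m\le2$,

$$X_{\mathcal E}\le\tfrac12X_{\mathcal E}+2\sqrt{\bar V_I}+\sqrt{2\bar V_I}.$$

Thus $X_{\mathcal E}\le7\sqrt{\bar V_I}$.

*Conclusion.* Apply Lemma 3.1 with $\theta'$, and Proposition 3.5 with $\tilde u_\tau=u_{s_\tau}$, so that $\tilde P\le P_I$. By Lemma 2.1(2), $\sum_{\mathcal E}\phi_{\theta'}(H_\tau)\le2Q_I(\theta')\le2Q_I(\rho)$. Also $\theta\ell_I=O(\rho\ell_I+J_I\ell_I+\sqrt{\bar V_I})$. Together these give

$$R_I\le O(D)\Big((\ell_I+P_I/D)\rho+Q_I(\rho)+\bar\lambda_a+\ell_IJ_I+\sqrt{\bar V_I}\Big).$$

Take the infimum over $\rho$, and absorb $\sqrt{\bar V_I}$ using Lemma 2.1(4). ∎

### C.2 Proof of Corollary 4.2

For part 1, use $\bar V_I\le V_I$ and $\bar\lambda_a\le\lambda$. Lemma 2.1(3) gives $J_I\le G+\lambda$.

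For part 2, if $\bar V_I=0$ then every term in Theorem 4.1 vanishes. Otherwise $\ell_I<2$ and $\bar\lambda_1=0$. Parts 2 and 4 of Lemma 2.1 give $J_I\le\sqrt{2\bar V_I}\le\sqrt2\,\Psi_I(1)$. Finally, $\Psi_I(2x)\le2\Psi_I(x)$.

For part 3, known coefficients are covered by the second floor. If $\lambda_{t+1}\le\lambda_t+G$ for all $t$, then $\bar\lambda_t=\lambda_t$. By Lemma 2.1(3), a spike would end on a round with $G>2\lambda_t$ and $12G<H_\tau\le\lambda_t+G$. This is impossible, so $J_I=0$. ∎

### C.3 Proof of Theorem 4.3

Run the epoch rule afresh from round $a$, truncating at $b$, and call the resulting masses $H_1,H_2,\dots$. Put $H_0=\bar\lambda_a/4$. On a round of epoch $\tau$ we have $\mu_t\le4H_{\tau-1}+H_\tau$. That epoch therefore contributes at most $5\phi_\theta(\max\{H_{\tau-1},H_\tau\})$ to $Q_I(\theta)$, and

$$Q_I(\theta)\le2\bar\lambda_a+10\sum_{\tau\ge1}\phi_\theta(H_\tau).\tag{13}$$

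*Grouping.* Let $n=1+\lfloor P/D\rfloor$. The *norm* of a group of consecutive epochs is $(\sum H_\tau^2)^{1/2}$. Let $M$ be the largest sum of norms over partitions into at most $n$ such groups. If $M=0$ the claim is trivial, so assume $M>0$ and set $\theta=2M/n$.

Form groups greedily, closing each as soon as its norm reaches $\theta$. Fewer than $n$ groups are closed. Otherwise, merging the surplus would give $n$ groups of total norm at least $n\theta>M$. Including the remainder, there are thus at most $n$ groups.

Consider one group, of norm $\nu$. Its epochs before the last have norm $\nu'<\theta$, and contribute at most $\nu'^2/\theta\le\nu$ to $\sum\phi_\theta(H_\tau)$. Its last epoch contributes at most $\nu$. Hence $\sum_{\tau\ge1}\phi_\theta(H_\tau)\le2M$, and (13) gives

$$\Psi_I(1+P/D)\le2n\theta+Q_I(\theta)\le24M+2\bar\lambda_a.\tag{14}$$

*The losses.* Choose $v_\pm\in\mathcal W$ at distance $D$. Let $v_0$ be their midpoint and $v=(v_+-v_-)/D$. Take $f_t(w)=\zeta_t\gamma_t\langle v,w-v_0\rangle$, with signs $\zeta_t$ chosen as follows.

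In an epoch $[s,e]$ of mass $H$, let $r$ be the first round with $\Gamma_{s,r}\ge H/2$. The *tail* $[r,e]$ has mass $A\ge H/2$. Each tail receives one uniform sign, shared by its rounds. Every other round receives its own uniform sign. All these signs are independent.

*The learner.* By (8), $\lambda_t\ge2H\ge A$ for $r<t\le e$. The learner's loss on the tail plus its movement cost within the tail is therefore at least $\zeta_rA\langle v,w_r-v_0\rangle$, which has mean zero. Its losses on the other rounds also have mean zero. Its expected total cost on $I$ is thus nonnegative.

*The comparator.* On each group of a partition attaining $M$, play whichever of $v_\pm$ has the smaller loss on the tails of that group. The path length is at most $(n-1)D\le P$. The expected loss outside the tails is zero.

Khintchine's inequality states that $\mathbb E|\sum_i\zeta_iA_i|\ge(\sum_iA_i^2/2)^{1/2}$ for independent uniform signs (Szarek, 1976). So the comparator's expected loss is at most $-DM/(4\sqrt2)\le-DM/6$. Some fixed choice of signs therefore gives $\mathbb ER_I\ge DM/6$, and (14) completes the proof. ∎

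### C.4 Proof of Theorem 4.4

The mean $\bar w_t=\mathbb Ew_t$ is determined by $g_1,\dots,g_{t-1}$ and $\lambda_1,\dots,\lambda_t$. We can therefore use it to build a fixed sequence. There are up to $m$ phases, each with three stages. Coefficients are zero unless stated otherwise.

1. *Rest.* Use $f_t(w)=w$ for $n$ rounds, and set $A=0$.
2. *Lure.* At round $t$, if $\Lambda\bar w_t\ge A+e^{-k}\Lambda$, start the trap on this round. Otherwise use $f_t(w)=-w$ and add $\bar w_t$ to $A$. If the lure lasts $k\Lambda$ rounds, end the game.
3. *Trap.* Use $f_t(w)=w$ for $\Lambda$ rounds, with coefficient $4\Lambda$ on all but the first.

Each trap is one epoch of mass $\Lambda$ and contributes at most $4\Lambda^2$ to $V_{[1,T]}$. Every other round is an epoch of mass $1$. This gives the stated bounds on $T$ and $V_{[1,T]}$.

Each lure round multiplies $A+e^{-k}\Lambda$ by at most $1+1/\Lambda$. If a lure lasts $k\Lambda$ rounds, then $A\le e^{-k}\Lambda(1+1/\Lambda)^{k\Lambda}\le\Lambda$. The expected regret on it against $u=1$ is $k\Lambda-A\ge(k-1)\Lambda$, which is (a).

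Otherwise all $m$ phases reach their traps. In a trap starting on round $t$, moving a distance $x$ saves at most $\Lambda x$ and costs $4\Lambda x$. The trap thus costs at least $\Lambda w_t$. The rest stage has nonnegative cost, so the phase has expected cost at least $\Lambda\bar w_t-A\ge e^{-k}\Lambda$. The comparator $u=0$ has zero loss, which gives (b). ∎

## D Proofs for Section 5 (Applications)

**Proof of Theorem 5.1.** Let $M=\sum_{t\in I}\sigma_t$ and $\mathcal F=\{s\in I:s+d_s\le b\}$. Counting the rounds on which each gradient is outstanding gives $\sum_{s\in I}\min\{d_s,b-s\}\le M$.

*Reduction.* On $I\setminus\mathcal F$, the values $\min\{d_s,b-s\}=b-s$ are distinct. Hence $|I\setminus\mathcal F|\le1+\sqrt{2M}$, and each such round contributes at most $GD$. For $s\in\mathcal F$ and $t=s+d_s$,

$$\langle g_s,w_s-u_s\rangle\le\langle g_s,w_t-u_t\rangle+G\sum_{r=s+1}^t\|w_r-w_{r-1}\|+G\|u_t-u_s\|.$$

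Sum over $\mathcal F$. The move on round $r$ is counted at most $\sigma_r$ times, and at most $\sigma_a$ gradients arriving in $I$ were issued before $a$. The first two terms therefore total at most $R_I+GD\sigma_a$, where $R_I$ is the movement-cost regret for $(\hat g_t,\lambda_t)$.

For the last term, fix $x>0$. The rounds with $d_s\le x$ cover each comparator increment at most $x$ times, and at most $M/x$ rounds of $\mathcal F$ have $d_s>x$. The total is at most $G(xP_I+DM/x)$. Optimizing over $x$ gives

$$R_I^{\rm del}\le R_I+GD\big(\sigma_a+1+\sqrt{2M}\big)+2G\sqrt{DP_IM}.\tag{15}$$

*No spikes.* Since $\sigma_{t+1}\le\sigma_t+1$ and $\gamma_t\ge G$, we have $\bar\lambda_t=\lambda_t$. Since $n_t\le\sigma_t+1$, we have $\gamma_t\le G(\sigma_t+1)$ and $\mu_t\le G(2\sigma_t+1)$. By Lemma 2.1(3), a spike would end on a round with $\gamma_t>2G\sigma_t$. This forces $\sigma_t=0$ and $H_\tau\le\mu_t=G$, contradicting $H_\tau>12H_{\tau-1}\ge12G$. So $J_I=0$.

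*The leading term.* Use $\gamma_t\le G(1+n_t)$, and separate the arrivals issued before $a$ from those in $\mathcal F$. Since $\sigma_{s+d_s}\le\sigma_s+d_s$,

$$Q_I(\theta)\le G\sigma_a+\frac{G^2}\theta\Big(\sum_{t\in I}(2\sigma_t+1)+\sum_{s\in\mathcal F}(2\sigma_{s+d_s}+1)\Big)\le G\sigma_a+\frac{6G^2(|I|+M)}\theta.$$

Thus $\Psi_I(x)\le G\sigma_a+2G\sqrt{6x(|I|+M)}$. Substituting this into Theorem 4.1, and the result into (15), proves the claim. ∎
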